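# Gradient Descent with Uncorrelated Noise: Tight Rates and the Limits of Second-Moment Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with linearly correlated noise is often analyzed through the second moments of the noise. We determine what such an analysis must lose on smooth convex functions, already when the noise is uncorrelated. Consider $T$ steps of size $\gamma$ on an $L$-smooth function with noise variance $\sigma^2$, and let $n=\gamma LT$. Independent noise adds about $\gamma\sigma^2/2$ to the average error. We prove that for uncorrelated noise the worst case is larger by a factor of $(1+o(1))(\ln n/\pi)^2$. For $k$-wise independent noise the factor is $\Theta(\ln^2(2\min\{n,T/k\}))$, for every $k\ge2$. The last iterate is more fragile: its noise term is $\Theta(\gamma\sigma^2\ln^3(2n))$ even if any half of the noise vectors are independent. The lower bounds use bounded noise and, for large $n$ and $T/k$, hold on every sample path.

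## 1 Introduction

Matrix factorization mechanisms make training differentially private by adding noise that is correlated across iterations [4, 14]. Choosing the correlation requires a bound on its effect on optimization. Koloskova, McKenna, Charles, Rush and McMahan [16] isolate this question. They seek one analysis that is tight both for independent noise (perturbed gradient descent, PGD) and for anti-correlated noise (Anti-PGD). They observe that the usual proofs for the two cases do not combine, and they propose a virtual sequence with restarts.

Their theorems assume that the underlying noise vectors are independent. Their proofs, however, work on each sample path and need independence only to evaluate second moments. This suggests two possible improvements. One could try to make such an argument tight for convex functions, with no hidden logarithms. One could also try to weaken the independence assumption.

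We show how far each can go. Our contributions are the following.

- We find the best bound on the average error of PGD that any second-moment analysis can give, including its leading constant. A single pathwise inequality attains it and also gives the tight rate for Anti-PGD.
- We determine the worst-case average error under $k$-wise independent noise for all $2\le k\le T$. With a tuned constant stepsize it has order $\ln(2T/k)/\sqrt T$. The classical rate therefore holds if and only if $k=\Omega(T)$.
- We determine the worst-case last-iterate error for all $2\le k\le T/2$. Its order does not depend on $k$.

### 1.1 Related Work

**Gradient descent with correlated noise.** The closest work is [16]. Choquette-Choo et al. [3] analyze Toeplitz correlations sharply on quadratics. For strongly convex functions they bound the stationary error by the value of a convex program. Both papers start from independent noise vectors. Their lower bounds use quadratic objectives. On a quadratic with additive noise, pairwise and full independence give the same expected error.

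**SGD with dependent noise.** Analyses for dependent data [5, 7, 9] typically control the law of the noise given the past, for instance through a mixing time. Our hard noise is determined by its first $k$ terms and does not mix. Under independence, last-iterate bounds lose one logarithm [18, 23]. We use the suffix-averaging argument of [23].

**Partial sums under limited independence.** The Rademacher–Menshov inequality bounds the squared maximal partial sum of $T$ orthogonal variables with a loss of $\ln^2T$. Menshov's example, based on the Hilbert matrix, shows that this loss is necessary [19, 21]. We borrow both the dyadic chaining and the matrix. Narayanan [20] obtains the same loss for pairwise independent signs. For partial sums, 4-wise independence removes it [20]; see also [1]. For gradient descent we show that $T^{0.99}$-wise independence does not.

**Other techniques.** Smoothed maxima of linear functions are standard hard instances [10]. Maxima over exponentially many directions, and iterates that record past randomness, appear in generalization lower bounds [8, 22]. Our pathwise bound uses a Zames–Falb multiplier [24], a tool applied to optimization in [17] and to correlated noise in [3].

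## 2 Background

Let $\mathbf S$ be the $T\times T$ lower-triangular all-ones matrix, and let $\mathbf S=\mathbf B\mathbf C$. Write $b_t$ for the rows of $\mathbf B$ and $z_1,\dots,z_T\in\mathbb R^d$ for the rows of a noise matrix $\mathbf Z$. The iterates studied in [16] are
$$x_t=x_0-\gamma\sum_{s<t}g_s+w_t,\qquad g_s=\nabla f(x_s),\qquad w_t=-\gamma\, b_t^\top\mathbf Z,\qquad w_0=0.\tag{1}$$
Anti-PGD is the case $\mathbf B=\mathbf I$. PGD is the case $\mathbf B=\mathbf S$, that is,
$$x_t=x_{t-1}-\gamma(g_{t-1}+z_t),\qquad w_t=-\gamma(z_1+\dots+z_t).\tag{2}$$

For independent centered noise of variance $\sigma^2$ and convex $L$-smooth $f$, the noise term in the average error of PGD is at most $\gamma\sigma^2/(2(1-\gamma L))$ [2, Section 6.2]. For Anti-PGD it is $O(L\gamma^2\sigma^2)$ [16].

## 3 Problem Formulation

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, with a minimizer $x^\star$ and minimum $f^\star$. The point $x_0$ is deterministic, and $D=\|x_0-x^\star\|$. We set
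$$\tau=\frac1{\gamma L},\qquad n=\frac T\tau,\qquad n_k=\min\Big\{n,\frac Tk\Big\}.$$
We assume $\tau\ge4$, as in [16], and $T\ge\tau$. The errors of interest are
$$F_t=\mathbb E f(x_t)-f^\star,\qquad \bar F=\frac1{T+1}\sum_{t=0}^TF_t .$$
Asymptotic notation hides absolute constants only.

**Assumption 3.1 (Orthogonal noise).** For all $s\ne t$, we have $\mathbb Ez_t=0$, $\mathbb E\|z_t\|^2\le\sigma^2$ and $\mathbb E\langle z_s,z_t\rangle=0$.

**Assumption 3.2 ($k$-wise independent noise).** Assumption 3.1 holds, and any $k$ of the vectors $z_t$ are independent, where $2\le k\le T$.

The case $k=T$ is Assumption 4.1 of [16]. Our lower bounds use the classical polynomial construction [12].

**Example 3.3 (Polynomial noise).** Take a prime $q\in(T,2T]$. Let $(v_a)_{a\in\mathbb F_q}$ be the unit vertices of a centered regular simplex in $\mathbb R^q$. Draw a uniform polynomial $p$ of degree less than $k$ over $\mathbb F_q$, and set
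$$z_t^p=\sigma\,e_t\otimes v_{p(t)}\in\mathbb R^{Tq}.$$
This noise satisfies Assumption 3.2, and $\mathbf Z\mathbf Z^\top=\sigma^2\mathbf I$ on every sample path. Distinct polynomials agree at fewer than $k$ points, and distinct vertices have inner product $-1/(q-1)$. Hence
$$\sum_{t=1}^T|\langle z_t^p,z_t^{p'}\rangle|\le k\sigma^2\qquad(p\ne p').\tag{3}$$

## 4 Deriving Tight Convergence Rates

### 4.1 Main Results

The following results concern iteration (2). The lower bounds in the three theorems have $D=0$, $\|z_t\|=\sigma$ and $d=O(T^2)$.

**Theorem 4.1 (average error).** Under Assumption 3.2,
$$\bar F=O\Big(\frac{D^2}{\gamma T}+\gamma\sigma^2\ln^2(2n_k)\Big).$$
For all values of the parameters, some instance has $\bar F=\Omega(\gamma\sigma^2\ln^2(2n_k))$.

**Theorem 4.2 (leading constant).** Under Assumption 3.1 with $D=0$,
$$\bar F\le(1+o(1))\,\frac{\gamma\sigma^2}2\Big(\frac{\ln n}\pi\Big)^2\qquad(n\to\infty).$$
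For the noise of Example 3.3 there is a function $f$ such that, on every sample path,
$$\frac1{T+1}\sum_{t=0}^T\big(f(x_t)-f^\star\big)\ge(1-o(1))\,\frac{\gamma\sigma^2}2\Big(\frac{\ln n_k}\pi\Big)^2\qquad(n_k\to\infty).$$

The two bounds match whenever $k\le\tau n^{o(1)}$. The hard function is also $\sigma$-Lipschitz, so clipping its gradients at norm $\sigma$ changes nothing.

**Theorem 4.3 (last iterate).** Under Assumption 3.1,
$$F_T=O\Big(\frac{D^2}{\gamma T}+\gamma\sigma^2\ln^3(2n)\Big).$$
For all values of the parameters, some instance with $\lfloor T/2\rfloor$-wise independent noise has $F_T=\Omega(\gamma\sigma^2\ln^3(2n))$.

At $k=\lfloor T/2\rfloor$, the average error thus has the same order as under full independence. The last-iterate error has the same order as under orthogonality alone.

**Corollary 4.4 (tuned stepsize).** Fix $L,\sigma>0$ and a bound $D>0$ on the initial distance, and let $T$ be large. Minimize over constant stepsizes $\gamma\le1/(4L)$. Under Assumption 3.2, the worst-case average error is $\Theta(\sigma D\ln(2T/k)/\sqrt T)$. For $k\le T/2$, the worst-case last-iterate error is $\Theta(\sigma D(\ln T)^{3/2}/\sqrt T)$.

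Appendix A proves the upper bounds. Appendix B proves the lower bounds and the corollary.

### 4.2 Analytic Techniques

**A pathwise inequality.** For a finitely supported sequence $v$ of vectors, let $\hat v(\omega)=\sum_tv_te^{\mathrm i\omega t}$. For $a\ge3$, define
$$\|v\|_a^2=\frac1{2\pi}\int_{-\pi}^{\pi}\min\Big\{\frac{|\omega|}{2\pi\gamma},\frac{3L}a\Big\}\,\|\hat v(\omega)\|^2\,d\omega .$$

**Proposition 4.5.** Let the iterates follow (1) with arbitrary $w_1,\dots,w_T$. Extend $w$ by zero to $t\le0$, and in any finitely supported way to $t>T$. For every $a\ge3$,
$$\sum_{t=0}^T\big(f(x_t)-f^\star\big)\le\frac{a+3+\ln n}{1-1/a}\Big(\|w\|_a+D\sqrt{\tfrac6{a\gamma}}\Big)^2 .$$

This applies to every $\mathbf B$. Taking $a=3+\ln n$ and using $\|w\|_a^2\le(3L/a)\sum_t\|w_t\|^2$ gives the Anti-PGD rate with no logarithm.

**Using limited independence.** Under Assumption 3.2, the iterate can carry information about future noise. A gradient step is nonexpansive, so it cannot increase a conditional variance. We use this fact to bound the total information used within blocks of $k/2$ steps. Only $O(\ln(2T/k))$ coarser time scales remain, and chaining handles them.

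**Hard functions.** Cut time into $r$ blocks. The discrete Hilbert transform of the block sums gives $r$ nearly orthonormal directions. During a typical block, the accumulated noise along that block's direction is about $(\ln r)/\pi$ times the norm of one block sum. The objective is a smoothed maximum over these directions, for all sample paths at once. Each gradient is a convex combination of them, which limits how much noise the algorithm can cancel.

For the last iterate, the early noise identifies the sample path. We run the construction on about $\ln n$ windows near the end. In each window, an extra coordinate converts the loss into a displacement that survives until time $T$.

## 5 Limits of Second-Moment Analysis

Call a bound on $\bar F$ a *second-moment bound* if it is valid for every noise law and depends on that law only through the numbers $\mathbb E\langle w_s,w_t\rangle$. Example 3.3 has the same such numbers as independent noise of variance $\sigma^2$. By Theorem 4.2 with $k=2$, every second-moment bound evaluated at PGD is at least
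$$(1-o(1))\,\frac{\gamma\sigma^2}2\Big(\frac{\ln n}\pi\Big)^2 .$$
The expectation of Proposition 4.5 attains this value. So the difficulty of a unified analysis, described in [16, Appendix F], cannot be overcome by a better virtual sequence alone.

**Relation to the restart analysis.** The proof of the non-convex Theorem 4.6 of [16] needs only Assumption 3.1, and our lower bounds do not affect it. The convex case is different. The last display of [16, Appendix C.3] is derived without independence. For $\mathbf B=\mathbf S$ it would give a noise term $O(\gamma\sigma^2)$ for all orthogonal noise, which Theorem 4.2 rules out. The step that fails is the repeated pairing of restart intervals. Their length doubles in each round, but each round is charged at the original length. Our proofs do not use that result.

**Relation to matrix factorization.** For the $n\times n$ prefix-sum matrix, minimize $\|\mathbf B\|_F^2/n$ over factorizations in which the columns of $\mathbf C$ have norm at most one. This is Problem 2.2 of [16], and its value is $(\ln n/\pi+O(1))^2$ [11]. To leading order, the same number therefore measures the error of private prefix sums and the cost of dropping independence.

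**Other algorithms.** A randomized method can avoid the loss. Suppose the $t$-th oracle call returns $\nabla f(x)+z_t$, with orthogonal noise independent of the method's coins. Average $T/2$ calls at $x_0$ to obtain $\nabla f(x_0)+e$, where $\mathbb E\|e\|^2\le2\sigma^2/T$. Use this as a control variate, as in [13]: at each step, query the current point and $x_0$ in random order, and add the difference of the answers.

Given the noise, this is SGD on $f+\langle e,\cdot\rangle$ with independent errors $\pm(z_t-z_{t+1})$. With projection onto the ball of radius $D$ around $x_0$, the standard bound [2] gives error $O(LD^2/T+\sigma D/\sqrt T)$. The linear term adds at most $2D\,\mathbb E\|e\|$.

## 6 Conclusion

On smooth convex functions, the second moments of the noise do not determine the worst-case rate of gradient descent. We have found the size of the gap and the amount of independence needed to close it for the average error. Our hard noise is not Gaussian, and we make no claim about privacy. The leading constant for $k$ beyond $\tau n^{o(1)}$ and the last iterate for $T/2<k<T$ are left open. So are fixed dimension, stepsize schedules and momentum.

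## A Proofs of the Upper Bounds

### A.1 Useful Inequalities

Write $x^+=x-\gamma\nabla f(x)$. The following facts are standard for $\gamma\le1/L$. The map $x\mapsto x^+$ is nonexpansive and does not increase $f$. We have $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$, and
$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2,\tag{4}$$
$$\|x^+-y\|^2\le\|x-y\|^2-2\gamma\big(f(x^+)-f(y)\big),\tag{5}$$
$$f(x)-f^\star\le2\big(f(y)-f^\star\big)+L\|x-y\|^2.\tag{6}$$

We also use Kaluza's theorem [15]. If a power series has positive coefficients with $P_j^2\le P_{j-1}P_{j+1}$ for all $j\ge1$, then every non-constant coefficient of its reciprocal is nonpositive.

### A.2 Proof for Orthogonal Noise

**The multiplier.** Let $\rho=1-4/\tau\in[0,1)$ and $a\ge3$. Define
$$Q(\zeta)=\frac{1-\rho\zeta}{1-\zeta},\qquad P(\zeta)=a+\log Q(\zeta),\qquad M(\zeta)=\frac1{P(\zeta)}=\sum_{j\ge0}m_j\zeta^j,$$
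and let $c_j=m_0+\dots+m_j$.

**Lemma A.1.**

(i) We have $m_j\le0$ for $j\ge1$, and $1/a=c_0\ge c_1\ge\dots\ge0$. Moreover, $c_T\ge(1-1/a)/(a+3+\ln n)$.

(ii) For $|\zeta|\le1$ with $\zeta\ne1$, we have $R:=\operatorname{Re}(\overline PQ)\ge\max\{\frac\pi2|Q|,\frac a3\}$.

*Proof.* (i) The coefficients of $P$ are $P_0=a$ and
$$P_j=\frac{1-\rho^j}j=\int_\rho^1u^{j-1}du\le\min\Big\{\frac4\tau,\frac1j\Big\}.$$
Kaluza's condition holds for $j\ge2$ by Cauchy–Schwarz. It holds for $j=1$ because $(1-\rho)^2\le a(1-\rho^2)/2$. So $m_j\le0$ for $j\ge1$. For real $\zeta\in(0,1)$ we have $0<M(\zeta)\le\sum_{i\le j}m_i\zeta^i$, and letting $\zeta\to1$ gives $c_j\ge0$.

We bound $c_T$ by a renewal argument as in [6]. Since $P\cdot M/(1-\zeta)=1/(1-\zeta)$,
$$1=\sum_{i=0}^{2T}P_ic_{2T-i}\le c_T\sum_{i\le T}P_i+\frac1a\sum_{T<i\le2T}P_i\le c_T\big(a+1+\ln(4n)\big)+\frac1a .$$

(ii) From $Q=\rho+(1-\rho)/(1-\zeta)$ we get $\operatorname{Re}Q\ge1/2$. Hence $\operatorname{Re}P\ge a-\ln2\ge2$. With $\theta=\arg Q\in(-\pi/2,\pi/2)$,
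$$R=|Q|\,(\operatorname{Re}P\cos\theta+\theta\sin\theta).$$
The first summand alone gives $R\ge(a-\ln2)/2\ge a/3$. The even function $2\cos\theta+\theta\sin\theta$ has derivative $\theta\cos\theta-\sin\theta\le0$ on $[0,\pi/2]$. It is therefore at least $\pi/2$ there. ∎

**A virtual sequence.** Define
$$\tilde x_t=x_t-\frac{g_t}{2L},\qquad\varphi_t=f(x_t)-f^\star-\frac{\|g_t\|^2}{4L},$$
and set $\tilde x_\star=x^\star$ and $\varphi_\star=0$. Then $\frac12(f(x_t)-f^\star)\le\varphi_t\le f(x_t)-f^\star$. Inequality (4), applied with smoothness constant $2L$, rearranges to
$$\varphi_t-\varphi_s\le\langle g_t,\tilde x_t-\tilde x_s\rangle\qquad\text{for all }s\text{, including }s=\star.\tag{7}$$

**Lemma A.2.** Let $x_0,\dots,x_N$ follow (1), with $w$ extended outside $\{1,\dots,N\}$ as in Proposition 4.5. Let $\circ\in\{\star,0\}$ and $\delta=\|x_0-\tilde x_\circ\|$. Then
$$\sum_{t=0}^Nc_{N-t}(\varphi_t-\varphi_\circ)+\frac{c_N}{4L}\sum_{t=0}^N\|g_t\|^2\le\Big(\|w\|_a+\delta\sqrt{\tfrac6{a\gamma}}\Big)^2 .$$

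*Proof.* Power series act on sequences by causal convolution. For a sequence $\psi$ that starts at time $0$,
$$(M\psi)_t=c_t\psi_t+\sum_{j=1}^t|m_j|(\psi_t-\psi_{t-j}).$$
All these weights are nonnegative. Applying (7) to each term and summing over $0\le t\le N$ gives
$$\sum_tc_{N-t}(\varphi_t-\varphi_\circ)\le\langle g,M(\tilde x-\tilde x_\circ)\rangle .$$
Also, $2\langle g_s,g_t\rangle\le\|g_s\|^2+\|g_t\|^2$ gives
$$\langle g,Mg\rangle\ge\tfrac12\sum_t(c_t+c_{N-t})\|g_t\|^2\ge c_N\sum_t\|g_t\|^2 .$$
So the left side of the lemma is at most $\langle g,Mu\rangle$, where $u_t=\tilde x_t-\tilde x_\circ+g_t/(4L)$.

We now absorb the starting point. Let $\ell=\lceil\tau\rceil\le5\tau/4$. For $-\ell\le t<0$, set $g_t=(\tilde x_\circ-x_0)/(\gamma\ell)$ and $u_t=0$. Set $g_t=0$ outside $[-\ell,N]$. This leaves $\langle g,Mu\rangle$ unchanged. We have
$$\frac{(Qg)_t}{4L}=\frac{g_t}{4L}+\gamma\sum_{-\ell\le s<t}g_s .$$
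Let $e_t$ equal this quantity for $-\ell\le t<0$, and let $e_t=0$ otherwise. By (1),
$$u=v-\frac{Qg}{4L}\quad\text{on }[-\ell,N],\qquad\text{where }v=w+e.$$
Since $\|e_t\|\le5\delta/4$, Parseval's identity gives
$$\|e\|_a^2\le\frac{3L}a\,\ell\,\Big(\frac{5\delta}4\Big)^2\le\frac{6\delta^2}{a\gamma}.$$

Inside the disc, $\operatorname{Re}(MQ)=|M|^2R\ge0$. Apply Parseval's identity to the symbol $(MQ)(\lambda\zeta)$ and let $\lambda\uparrow1$. The quadratic form is a finite sum, so it converges, and Fatou's lemma gives
$$\langle g,MQg\rangle\ge\frac1{2\pi}\int|M|^2R\,\|\hat g\|^2d\omega .$$
The coefficients of $M$ are absolutely summable by Lemma A.1(i). Therefore
$$\langle g,Mu\rangle\le\frac1{2\pi}\int\Big(|M|\|\hat g\|\|\hat v\|-\frac R{4L}|M|^2\|\hat g\|^2\Big)d\omega\le\frac1{2\pi}\int\frac LR\,\|\hat v\|^2d\omega .$$
Finally, $|Q(e^{\mathrm i\omega})|\ge4/(\tau|\omega|)$. By Lemma A.1(ii), $L/R\le\min\{|\omega|/(2\pi\gamma),3L/a\}$. The last integral is thus at most $\|w+e\|_a^2$, and the triangle inequality finishes the proof. ∎

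Taking $\circ=\star$ and $N=T$, and using $c_{T-t}\ge c_T$, proves Proposition 4.5.

**Lemma A.3.** Consider $N\ge\tau$ steps of (2) under Assumption 3.1. Extend $w$ by $w_t=(2-t/N)w_N$ for $N\le t\le2N$, and by zero elsewhere. Then
$$\mathbb E\|w\|_a^2\le\frac{\gamma\sigma^2N}{2\pi^2}\Big(\ln\frac N\tau+O(1)\Big).$$

*Proof.* Let $\chi(\omega)=\frac1N\sum_{t=N+1}^{2N}e^{\mathrm i\omega t}$, so that $|\chi|\le\min\{1,\pi/(N|\omega|)\}$. Then
$$(1-e^{\mathrm i\omega})\hat w=-\gamma\sum_{t=1}^Nz_t(e^{\mathrm i\omega t}-\chi).$$
By orthogonality,
$$\mathbb E\|\hat w\|^2\le\frac{\gamma^2\sigma^2N(1+|\chi|)^2}{4\sin^2(\omega/2)}.$$
The triangle inequality also gives $\mathbb E\|\hat w\|^2\le4\gamma^2\sigma^2N^3$.

By the second bound, the range $|\omega|\le1/N$ contributes $O(\gamma\sigma^2N)$. By the first bound and $3L/a\le L$, so does the range $|\omega|\ge1/\tau$. The remaining range contributes at most
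$$\frac{\gamma\sigma^2N}{2\pi^2}\int_{1/N}^{1/\tau}\Big(1+O\Big(\frac1{N\omega}+\omega^2\Big)\Big)\frac{d\omega}\omega .\qquad∎$$

Combine Proposition 4.5 with Lemma A.3. The choice $a=3+\sqrt{\ln n}$ proves the upper bound of Theorem 4.2. The choice $a=3+\ln n$ gives
$$\bar F=O\Big(\frac{D^2}{\gamma T}+\gamma\sigma^2\ln^2(2n)\Big).\tag{8}$$

### A.3 Proof for $k$-wise Independent Noise

To obtain the upper bound of Theorem 4.1, it remains to prove (8) with $T/k$ in place of $n$. Translate so that $x^\star=0$. Write $\|X\|_2^2=\mathbb E\|X\|^2$ and $y_t=x_{t-1}^+$, so that $x_t=y_t-\gamma z_t$. Set $X_0=0$ and $X_t=x_t$ for $t\ge1$.

**Partitions.** Let $\ell=\lfloor k/2\rfloor$, and let $m$ be the least integer with $2^m\ell\ge T$. Fix a shift $s\in\{0,\dots,2^m\ell-1\}$. For $0\le i\le m+1$, the *cells of level $i$* are the nonempty intersections of $(0,T]$ with the intervals $(j2^i\ell-s,(j+1)2^i\ell-s]$.

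The top level has the single cell $(0,T]$. There are $J=m+2=O(\ln(2T/k))$ levels. We call the cells of level $0$ *blocks*. Define
$$V_i^2=\sum_{\text{cells }(\alpha,\beta]\text{ of level }i}\|X_\beta-X_\alpha\|_2^2,\qquad V=\sum_iV_i .$$

**Chaining.** For a block $I$, let $\Pi_IX=\mathbb E[X\mid(z_t)_{t\in I}]-\mathbb EX$. Two blocks contain at most $k$ indices together, so these orthogonal projections have mutually orthogonal ranges.

Assign to each block $I$ a time $e(I)$ that is an endpoint of some block. Then
$$\Big(\sum_I\|\Pi_IX_{e(I)}\|_2^2\Big)^{1/2}\le V.\tag{9}$$
Indeed, $(0,e(I)]$ is a disjoint union of at most one cell from each level, so $X_{e(I)}$ is a sum of the corresponding increments. Bessel's inequality, applied to each increment, bounds the contribution of level $i$ by $V_i$. The triangle inequality over levels gives (9).

**Conditional variances.** Write $\operatorname{var}(X\mid\mathcal G)=\|X-\mathbb E[X\mid\mathcal G]\|_2^2$. Conditional expectation is the best $\mathcal G$-measurable approximation, and the gradient step is nonexpansive. Hence
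$$\operatorname{var}(X^+\mid\mathcal G)\le\|X^+-(\mathbb E[X\mid\mathcal G])^+\|_2^2\le\operatorname{var}(X\mid\mathcal G).$$

Fix a block $I=(\alpha,\beta]$. Let $\mathcal G_t$ be generated by $z_{\alpha+1},\dots,z_t$, with $\mathcal G_\alpha$ trivial. For $t\in I$, let $\Delta_t=\mathbb E[y_t\mid\mathcal G_t]-\mathbb E[y_t\mid\mathcal G_{t-1}]$. Since $z_t$ is $\mathcal G_t$-measurable,
$$\begin{aligned}\operatorname{var}(x_t\mid\mathcal G_t)=\operatorname{var}(y_t\mid\mathcal G_t)&=\operatorname{var}(y_t\mid\mathcal G_{t-1})-\|\Delta_t\|_2^2\\&\le\operatorname{var}(x_{t-1}\mid\mathcal G_{t-1})-\|\Delta_t\|_2^2 .\end{aligned}$$
Summing over the block gives
$$\sum_{t\in I}\|\Delta_t\|_2^2\le\operatorname{var}(x_\alpha)-\operatorname{var}(x_\beta)+\|\Pi_Ix_\beta\|_2^2 .$$
The unconditional variances telescope over blocks, and $\operatorname{var}(x_0)=0$. By (9), $\sum_{t=1}^T\|\Delta_t\|_2^2\le V^2$.

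Independence within a block gives $\mathbb E\langle z_t,y_t\rangle=\mathbb E\langle z_t,\Delta_t\rangle$. Also, $\sum_{t\in I}z_t$ lies in the range of $\Pi_I$. Fix a level, and let $\alpha(t)$ be the left endpoint of its cell containing $t$. Cauchy–Schwarz and (9) give
$$\Big|\sum_t\mathbb E\langle z_t,y_t-X_{\alpha(t)}\rangle\Big|\le2\sigma\sqrt T\,V.\tag{10}$$

**Combining the levels.** On a cell $(\alpha,\beta]$, inequality (5) with comparison point $X_\alpha$ gives
$$\|X_\beta-X_\alpha\|^2\le\|x_\alpha-X_\alpha\|^2+\sum_{t=\alpha+1}^\beta\Big[2\gamma\big(f(X_\alpha)-f(y_t)\big)-2\gamma\langle z_t,y_t-X_\alpha\rangle+\gamma^2\|z_t\|^2\Big].$$
The first term on the right is $D^2$ for the first cell and zero for the others.

Sum over the cells of level $i$, take expectations, and average over a uniform shift $s$. For $i\le m$, a time in $[1,T-1]$ is a left endpoint with probability $1/(2^i\ell)$, and its cell has length at most $2^i\ell$. Define
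$$\Sigma_x=\sum_{t=1}^TF_t,\qquad\Sigma_y=\sum_{t=1}^T(\mathbb Ef(y_t)-f^\star),\qquad Y=D^2+\gamma^2\sigma^2T+4\gamma\sigma\sqrt T\,\mathbb E_sV .$$
Using (10) and $f(X_0)=f^\star$, we obtain
$$\mathbb E_sV_i^2+2\gamma\Sigma_y\le Y+2\gamma\Sigma_x\,\mathbf 1[i\le m].$$

The top level gives $2\gamma\Sigma_y\le Y$. By (6), $\Sigma_x\le2\Sigma_y+L\gamma^2\sigma^2T$, so $2\gamma\Sigma_x\le3Y$. Hence $\mathbb E_sV_i^2\le4Y$ at every level, and $\mathbb E_sV\le2J\sqrt Y$.

Substituting this into the definition of $Y$ yields $Y\le2D^2+66J^2\gamma^2\sigma^2T$. Together with $\Sigma_x\le3Y/(2\gamma)$ and $F_0\le D^2/\gamma$, this proves the claim. ∎

### A.4 Proof for the Last Iterate

Take $a=3+\ln n$, so that $1/(3a)\le c_j\le1/a$ for $j\le T$. Define
$$\Phi_t=\mathbb E\varphi_t,\qquad\Gamma_j=\sum_{i=0}^jc_i,\qquad U_j=\frac1{\Gamma_j}\sum_{i=0}^jc_i\Phi_{T-i}.$$

Let $\tau\le j\le T$. Lemma A.2 is deterministic, so it applies to the last $j$ steps with $\circ$ equal to their starting time. In that case $\delta^2=\|g_{T-j}\|^2/(4L^2)\le\varphi_{T-j}/L$. With Lemma A.3 and $\Gamma_j\ge j/(3a)$, this gives
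$$U_j-\Phi_{T-j}\le O(\gamma\sigma^2a^2)+\frac{36\tau}j\,\Phi_{T-j}.$$
We may replace $\Phi_{T-j}$ by $U_j$ on the right, since the left side is negative when $\Phi_{T-j}>U_j$.

We have $U_{j-1}-U_j=(c_j/\Gamma_{j-1})(U_j-\Phi_{T-j})$ and $c_j/\Gamma_{j-1}\le1/j$. Therefore
$$U_{j-1}\le\Big(1+\frac{36\tau}{j^2}\Big)U_j+\frac{O(\gamma\sigma^2a^2)}j .$$
Iterate from $j=T$ down to $j=\lceil\tau\rceil$. The product of the factors is bounded, and $U_T\le3\bar F$. Thus $U_{\lceil\tau\rceil-1}=O(\bar F+\gamma\sigma^2a^3)$. In particular, some $s>T-\tau$ has $F_s=O(\bar F+\gamma\sigma^2a^3)$.

Let $x'_t$ be noiseless gradient descent started from $x_s$ at time $s$, and let $d_t=\|x_t-x_t'\|_2$. By (2) and smoothness,
$$d_t\le\gamma\sigma\sqrt\tau+\frac1\tau\sum_{s\le u<t}d_u .$$
Grönwall's inequality gives $d_T\le\mathrm e\,\gamma\sigma\sqrt\tau$. By (6), $F_T\le2F_s+\mathrm e^2\gamma\sigma^2$. With (8), this proves the upper bound of Theorem 4.3. ∎

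## B Noise Lower Bounds

For $f(x)=Lx^2/2$, $x_0=0$ and independent noise $\pm\sigma$,
$$F_t=\frac{L\gamma^2\sigma^2}2\sum_{j<t}(1-1/\tau)^{2j}=\Omega(\gamma\sigma^2)\qquad(t\ge\tau/2).$$
This settles Theorem 4.1 for bounded $n_k$ and Theorem 4.3 for bounded $n$. From now on, the relevant parameter is large, $x_0=0$, and the noise is that of Example 3.3.

### B.1 Smoothing and the Hard Directions

Let $f_0\ge0$ be a maximum of finitely many affine functions, called *pieces*, with $f_0(0)=0$. Its Moreau envelope
$$f(x)=\min_y\Big\{f_0(y)+\frac L2\|x-y\|^2\Big\}$$
is convex and $L$-smooth, with the same minimum and minimizers as $f_0$. The minimizing point is $y=x-\nabla f(x)/L$. The gradient $\nabla f(x)$ is a convex combination of the slopes of the pieces active at $y$. For every piece $\langle h,\cdot\rangle-b$,
$$f(x)\ge\langle h,x\rangle-b-\frac{\|h\|^2}{2L}.\tag{11}$$

Take a window of $r\ell$ consecutive steps and split it into blocks $I_1,\dots,I_r$ of length $\ell$. Let $j(t)$ be the index of the block containing $t$. Define
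$$\xi_i^p=-\frac1{\sigma\sqrt\ell}\sum_{t\in I_i}z_t^p,\qquad H_{ji}=\frac1r\cot\frac{\pi(j-i-\frac12)}r,\qquad h_j^p=\sum_{i=1}^rH_{ji}\xi_i^p .$$

**Lemma B.1.** Let $\delta_j=\min\{j,r+1-j\}$.

(i) $\sum_jh_j^p=0$ and $\langle h_j^p,h_{j'}^p\rangle=\mathbf 1[j=j']-1/r$.

(ii) For $t\in I_j$, we have $\langle h_j^p,w_t^p\rangle\ge\gamma\sigma\sqrt\ell\,(\ln\delta_j-3)/\pi$.

(iii) For $p'\ne p$ and every $j'$, we have $\sum_j|\langle h_j^p,h_{j'}^{p'}\rangle|\le(2+\ln r)k/\ell$.

*Proof.* (i) The vectors $\xi_i^p$ are orthonormal. The matrix $H$ is circulant, and its rows and columns sum to zero because $\cot(\pi-\theta)=-\cot\theta$. Sum the identity
$$\cot\alpha\cot\beta=\cot(\beta-\alpha)(\cot\alpha-\cot\beta)-1$$
over a period. This shows that distinct rows have inner product $-1/r$. The rows add up to the zero vector, so each has squared norm $1-1/r$.

(ii) The inner product equals $\gamma\sigma\sqrt\ell\,(\sum_{i<j}H_{ji}+\theta H_{jj})$ for some $\theta\in[0,1]$, and $H_{jj}\ge-2/\pi$. The cotangent decreases on $(0,\pi)$, so
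$$\sum_{i<j}H_{ji}\ge\frac1r\int_{1/2}^{j-1/2}\cot\frac{\pi u}r\,du=\frac1\pi\ln\frac{\sin(\pi(j-\frac12)/r)}{\sin(\pi/(2r))}\ge\frac1\pi\ln\frac{2\delta_j}\pi .$$

(iii) Different blocks use different coordinates. Hence
$$\langle h_j^p,h_{j'}^{p'}\rangle=\sum_iH_{ji}H_{j'i}\langle\xi_i^p,\xi_i^{p'}\rangle .$$
We have $|H_{j'i}|\le1$ and $\sum_j|H_{ji}|\le\frac2\pi\sum_{u=1}^r(u-\frac12)^{-1}\le2+\ln r$. By (3), $\sum_i|\langle\xi_i^p,\xi_i^{p'}\rangle|\le k/\ell$. ∎

Set $A=(\ln r-5)/\pi$. The bound in (ii) is at least $\gamma\sigma\sqrt\ell A$ whenever $\delta_j>r/4$. Its average over all $j$ is also at least $\gamma\sigma\sqrt\ell A$, because $\prod_j\delta_j\ge r!/2^r$.

### B.2 The Average Error

Take $r=\lfloor n_k/\ln^2n_k\rfloor$ and $\ell=\lfloor T/r\rfloor$. Use the window $\{1,\dots,N\}$, where $N=r\ell$. For a parameter $\kappa>0$, let $f$ be the envelope of
$$f_0(x)=\kappa\max_{p,j}\langle h_j^p,x\rangle .$$
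This function is nonnegative by Lemma B.1(i). It does not depend on the realized noise.

Fix the realized polynomial $p$. Apply (11) at time $t$ with the slope $\kappa h_{j(t)}^p$, substitute (1), and sum over the window. This gives
$$\sum_{t=1}^Nf(x_t)\ge N\kappa\gamma\sigma\sqrt\ell A-\frac{N\kappa^2}{2L}-\gamma\kappa\sum_{s=0}^{N-1}\Big\langle\sum_{t=s+1}^Nh_{j(t)}^p,\;g_s\Big\rangle .$$

Each $g_s$ is a convex combination of slopes $\kappa h_{j'}^{p'}$. For a slope with $p'=p$, part (i) bounds the last inner product by $\kappa(\ell-(N-s)/r)=\kappa s/r$. For $p'\ne p$, part (iii) bounds it by $\kappa k(2+\ln r)$. Since $\sum_{s<N}s/r\le N\ell/2$,
$$\frac1N\sum_{t=1}^Nf(x_t)\ge\gamma\Big(\kappa\sigma\sqrt\ell A-\frac{\kappa^2\ell'}2\Big),\qquad\ell'=\ell+\tau+2k(2+\ln r).$$
With $\kappa=\sigma A\sqrt\ell/\ell'$, the right side equals $\gamma\sigma^2A^2\ell/(2\ell')$.

We have $\ell\ge\max\{k,\tau\}\ln^2n_k-1$. As $n_k\to\infty$, it follows that $\ell'/\ell\to1$, $N/(T+1)\to1$ and $\kappa\le\sigma$. Also $A=(1-o(1))(\ln n_k)/\pi$. This proves the lower bounds of Theorems 4.1 and 4.2. ∎

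### B.3 The Last Iterate

**The construction.** Take $k=\lfloor T/2\rfloor$, $J=\lfloor\frac18\log_2n\rfloor$ and $r=2^J$. For $0\le i<J$, window $i$ has $r$ blocks of length $\ell_i=2^i\lceil\tau\rceil$, so its length is $N_i=r\ell_i$. Place the windows consecutively in the order $J-1,\dots,0$, ending at time $T$.

Their total length $m$ satisfies $\tau\le m\le2\tau n^{1/4}$. Let $t_*=T-m\ge3T/4$. Fewer than $2N_i$ steps separate the start of window $i$ from $T$.

Let $h_{i,j}^p$ be the directions of window $i$. Add one noiseless coordinate $u_i$ for each window, and set
$$\kappa_i=\frac{\sigma A}{20\sqrt{\ell_i}},\qquad\beta_i=\frac{\kappa_i}{\sqrt r},\qquad E=\gamma\kappa_i^2\ell_i=\gamma\beta_i^2N_i=\frac{\gamma\sigma^2A^2}{400}.$$
Define the nonnegative functions
$$\phi_i^p(x)=\max\Big\{\kappa_i\max_j\langle h_{i,j}^p,x\rangle-\beta_iu_i,\ \frac{\beta_iu_i}8\Big\}.$$
Finally, let $K=\gamma\sigma\sqrt{t_*}$, $\nu^p=w_{t_*}^p/K$ and $\mu=\sigma/\sqrt m$. Let $f$ be the envelope of
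$$f_0(x)=\max\Big\{0,\ \max_p\Big[\sum_i\phi_i^p(x)+\mu\big(\langle\nu^p,x\rangle-K\big)\Big]\Big\}.$$

The unit vectors $\nu^p$ lie in the coordinates of the first $t_*$ steps, which we call *early*. By (3), $\langle\nu^p,\nu^{p'}\rangle\le2/3$ for $p\ne p'$. Every slope has an early part of norm at most $\mu$. Its remaining part has norm at most $G$, where
$$G^2=\sum_i(\kappa_i^2+\beta_i^2)\le\frac{4E}{\gamma\tau}.$$
Fix the realized $p$, and write $y_t=x_t-g_t/L$.

**Pieces of other polynomials are inactive.** For $t\le t_*$, we have $\|w_t^p\|\le K$ and hence $f_0(w_t^p)=0$. By induction, $x_t=w_t^p$ and $g_t=0$ at these times.

For $t>t_*$, the early parts of $x_t$ and $y_t$ are within $2\gamma m\mu$ of $K\nu^p$. Their remaining parts have norm at most $\gamma\sigma\sqrt m+2\gamma mG$. At $y_t$, the bracket of any $p'\ne p$ is therefore at most
$$G(\gamma\sigma\sqrt m+2\gamma mG)+2\gamma m\mu^2-\frac{\mu K}3\le\gamma\sigma^2\big(O(n^{1/4}\ln^2n)-\Omega(n^{3/8})\big)<0 .$$
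So only the zero piece and the pieces of $p$ can be active. Moreover, for large $n$,
$$\mu\big(\langle\nu^p,x\rangle-K\big)\ge-2\gamma\sigma^2\ge-E\qquad\text{for }x\in\{x_t,y_t\},\ t>t_*.\tag{12}$$

**Each window leaves a displacement.** Fix $i$ and drop it from the notation. Setting $u$ and the coordinates of this window to zero never increases $f_0$. If they vanish in $x_t$, they therefore vanish in $y_t$ and in $g_t$. So they are zero until the window begins.

Call a step $t$ of the window *central* if $\delta_{j(t)}>r/4$. There are $N/2$ central steps, all before $T$. Call a central step *bad* if the $u$-component of $g_t$ differs from $-\beta$.

Throughout the window, $\beta u(y_t)\le\gamma\beta^2(N+\tau)\le2E$. At a bad step, some active piece either is the zero piece or contains the term $\beta u/8$. In the first case, (12) gives $\phi^p(y_t)\le E$. In the second, $\phi^p(y_t)=\beta u(y_t)/8\le E$. In both cases,
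$$\kappa\langle h_{j(t)}^p,y_t\rangle\le3E.\tag{13}$$

Now substitute $y_t=w_t^p-g_t/L-\gamma\sum_{s<t}g_s$ into (13). By Lemma B.1(ii), the first term contributes at least $20E$. The second contributes at least $-\kappa^2/L\ge-E$. For the third, Lemma B.1(i) gives, for each $s$,
$$\sum_{t\text{ in the window}}\max\{0,\langle h_{j(t)}^p,g_s\rangle\}\le\kappa\ell .$$
Only the $N$ times $s$ in the window matter. Summing (13) over the $b$ bad steps gives $19Eb-NE\le3Eb$. Hence $b\le N/16$.

At least $7N/16$ steps therefore raise $u$ by $\gamma\beta$. Fewer than $2N$ steps lower it, each by at most $\gamma\beta/8$. It follows that $\beta u(x_T)\ge3E/16$.

**Adding the windows.** Apply (11) to the piece $\sum_i\beta_iu_i/8+\mu(\langle\nu^p,\cdot\rangle-K)$. By (12),
$$f(x_T)\ge\frac{3JE}{128}-E-\frac{\mu^2+G^2}{2L}\ge\Big(\frac{3J}{128}-O(1)\Big)E=\Omega(\gamma\sigma^2\ln^3n).$$
This proves the lower bound of Theorem 4.3. ∎

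### B.4 Tuning the Stepsize

For the upper bounds of Corollary 4.4, balance the two terms in Theorems 4.1 and 4.3, using $n_k\le T/k$ and $n\le T$. For large $T$, the resulting stepsizes satisfy $4\le\tau\le T$.

For the lower bounds, first take no noise and $f(x)=\lambda x^2/2$, with $x_0=D$ and $\lambda=\min\{L,1/(4\gamma T)\}$. Every iterate has error at least $\lambda D^2/4$. If $\gamma LT\le T^{1/4}$, this exceeds both claimed rates for large $T$.

Otherwise, this instance has error at least $D^2/(16\gamma T)$, and we have $n\ge T^{1/4}$ and $n_k\ge(T/k)^{1/4}$. The worst case is at least the geometric mean of $D^2/(16\gamma T)$ and the lower bound of Theorem 4.1 or Theorem 4.3. These geometric means have the claimed orders. ∎
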